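\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Proj}{Proj}
\allowdisplaybreaks

\title{On the Exact Rate of Multi-point Payoff-based Learning\\ in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate, including its constant, for learning the Nash equilibrium of a smooth $\nu$-strongly monotone game when each random realization of the costs is evaluated at $k\ge2$ joint actions. The optimal mean squared error after $T$ rounds is $(1+o(1))V_k/(\nu^2T)$. Here $V_k$ is the least weighted second moment of an unbiased approximation of the identity matrix of rank at most $k-1$, with weights given by the externalities. Players who see only their own costs attain this rate, and a central planner cannot improve it. For two-point feedback in network games, $V_2$ is the value of a fractional coloring problem. In optimization, $k$ evaluations are at most $k-1$ times as good as two. In $N$-player games, we show that the largest gain is $\Theta(\log N)$ for three evaluations and is polynomial in $N$ for four.
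\end{abstract}

\section{Introduction}\label{sec:intro}

In payoff-based learning, each player of a game has to find her part of a Nash equilibrium from observed values of her own cost. For smooth strongly monotone games with one evaluation per round, the mean squared error $O(T^{-1/3})$ of \cite{BLM} was improved to essentially $O(T^{-1/2})$ in \cite{DFR,BLZZ,TK22}. Tatarenko and Kamgarpour \cite{TK22} also showed that a second evaluation gives $O(1/T)$, and they extended this to strongly variationally stable equilibria in \cite{TK23}. In \cite{TK22} they asked how the rates depend on the number of players $N$ and on the dimension $d$ of an action. Drusvyatskiy, Fazel and Ratliff \cite[Section 4]{DFR} asked what two-point and multi-point estimates can achieve in games, and observed that such estimates raise a problem of coordination.

For a single player the answer is known up to constants. In the standard stochastic model, each round draws a random cost and evaluates it at $k$ points. Two evaluations then lose a factor of order $d$ relative to stochastic gradients, and $k\le d$ evaluations lose a factor of order $d/k$ \cite{DJWW}; see also \cite{ADX,Shamir}. Thus nothing essential is gained beyond two evaluations. The argument for the optimality of $O(1/T)$ in \cite{TK22} is a comparison with stochastic gradient methods for a single player \cite{RSS}. We know of no earlier lower bound for multi-point feedback that reflects the interaction between players.

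This interaction enters as follows. When several players perturb their actions, a difference of two costs mixes a player's own gradient with the effects of the others on her cost. These \emph{externalities} play no role in the equilibrium conditions, but they act as interference. The players can accept the interference, as in \cite{TK22}, or avoid it by taking turns. They can also perturb on very different scales. With more than two evaluations, they can choose their perturbations so that the interference cancels. We show that all of these options, and the best possible procedure, are described by one low-rank approximation problem.

Let $K_{ij}$ bound the mean square of the gradient of player $i$'s cost with respect to player $j$'s action. We prove the following results.
\begin{enumerate}
\item For all $N$, $d$, $k\ge2$ and $K$, the minimax mean squared error is $(1+o(1))V_k(K)/(\nu^2T)$, with $V_k$ defined in \eqref{eq:V} (Theorems~\ref{th:upper} and~\ref{th:exact}). For example, if all $K_{ij}$ equal one, then $V_k=N^2d/\min\{k-1,Nd\}$.
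\item For two-point feedback in network games, $V_2$ is given by an optimal fractional covering of the players by acyclic sets. For symmetric $K$, simultaneous exploration is optimal if and only if $K$ is positive semidefinite (Theorem~\ref{th:two}).
\item The largest possible value of $V_2/V_3$ is $\Theta(\log N)$, whereas $V_2/V_4$ can grow as a power of $N$. Moreover, $N^\varepsilon$ evaluations can gain a factor $N^{1-\varepsilon}$ (Theorem~\ref{th:gain}). Hence the principle that two evaluations suffice fails in games, and four is the smallest number for which it fails polynomially.
\end{enumerate}

Several of our tools come from elsewhere. Linear Gaussian costs are the usual hard instances for multi-point feedback \cite{DJWW}. Cancelling interference by a low-rank matrix with prescribed zeros is the idea behind the minrank of a graph \cite{Haemers}, linear index coding \cite{BBJK} and topological interference management \cite{Jafar}. Our three examples adapt, respectively, the tree orientation problem of \cite{MBZS}, the Fourier comparison of point--line incidences that goes back to Roth and was developed in \cite{CPZ}, and the Frankl--Wilson graphs \cite{FW}, which were put to related use in \cite{Alon,LS}.

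Section~\ref{sec:problem} defines the games and the feedback. Section~\ref{sec:procedure} describes the algorithm, and Section~\ref{sec:rate} contains the theorems and their proofs. Section~\ref{sec:conclusion} lists open questions. Supporting statements are proved in the Appendix.

\section{Problem Formulation}\label{sec:problem}

Player $i\in[N]$ chooses $a^i\in A_i\subset\R^d$, and $A=A_1\times\dots\times A_N$. Her cost is $J_i(a)=\E F_i(a,\omega)$, where $\omega$ is a random shock. We write $\nabla_j$ for the gradient with respect to $a^j$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

\begin{assumption}\label{as:sets}
Each $A_i$ is convex and compact and contains the ball of radius $r>0$ around the origin. The diameter of $A$ is $D$.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $F_i(\cdot,\omega)$ has an $L$-Lipschitz gradient on $A$. For every $a\in A$, both $F_i(a,\omega)$ and $\nabla F_i(a,\omega)$ are integrable.
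\end{assumption}

\begin{assumption}\label{as:mon}
The pseudo-gradient $M(a)=(\nabla_iJ_i(a))_{i=1}^N$ satisfies $\langle M(a)-M(b),a-b\rangle\ge\nu\|a-b\|^2$ on $A$, where $0<\nu\le L$.
\end{assumption}

A \emph{Nash equilibrium} is a point $a^*\in A$ such that $a^{*i}$ minimizes $J_i(\cdot,a^{*-i})$ over $A_i$ for every $i$. Under these assumptions it exists, is unique, and is characterized by $\langle M(a^*),a-a^*\rangle\ge0$ for all $a\in A$ \cite[Proposition 1.4.2 and Theorem 2.3.3]{FP}. Consequently,
\begin{equation}\label{eq:VS}
\langle M(a),a-a^*\rangle\ge\nu\|a-a^*\|^2,\qquad a\in A.
\end{equation}

An \emph{externality matrix} is an $N\times N$ matrix $K$ with nonnegative entries and positive diagonal.

\begin{assumption}\label{as:K}
For all $i,j\in[N]$ we have $\E\|\nabla_jF_i(a^*,\omega)\|^2\le K_{ij}$.
\end{assumption}

We use the feedback model of \cite{DJWW}. For $k=2$ and deterministic costs it is the two-point feedback of \cite{TK22}.

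\begin{definition}
Under \emph{$k$-point feedback}, round $t$ draws an independent shock $\omega_t$, and $k$ joint actions $a_0(t),\dots,a_{k-1}(t)\in A$ are played. Player $i$ observes $F_i(a_l(t),\omega_t)$ for $l=0,\dots,k-1$.
\end{definition}

For lower bounds we allow an arbitrary randomized \emph{planner}. The planner knows $A,L,\nu,K$ and sees the observations of all players. It may choose each joint action using all earlier observations, including those of the current round. After $T$ rounds it outputs $\hat a\in A$. The minimax risk is
\[
\mathcal R_T(k)=\inf_{\text{planners}}\ \sup_{\text{games}}\ \E\|\hat a-a^*\|^2,
\]
where the supremum is over all games satisfying Assumptions~\ref{as:sets}--\ref{as:K} with the given $A,L,\nu,K$.

\section{Proposed Learning Algorithm}\label{sec:procedure}

We divide an $Nd\times Nd$ matrix $X$ into $d\times d$ blocks $X_{ij}$, and an $Nd\times(k-1)$ matrix $U$ into $d\times(k-1)$ blocks $U_i$.

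\begin{definition}
A \emph{$k$-point design} is a random $Nd\times Nd$ matrix $X$ that takes finitely many values, each of rank at most $k-1$, and satisfies $\E\tr X_{ii}=d$ for all $i$. We set
\begin{equation}\label{eq:V}
v(X)=\frac1d\sum_{i,j=1}^NK_{ij}\,\E\|X_{ij}\|_F^2,\qquad
V_k(K)=\inf\{v(X): X\text{ is a $k$-point design}\}.
\end{equation}
\end{definition}

The players agree on a design before the play. Each of its values is factored as $X=WU^\top$ with $U,W\in\R^{Nd\times(k-1)}$, scaled so that every column of every $U_i$ has norm at most $r$. The block $U_i$ tells player $i$ how to perturb her action, and $W_i$ tells her how to combine the observed differences. If the design is random, the players draw it from a shared seed. They exchange no information during the play. Algorithm~\ref{alg} lists the steps, with $e_l$ denoting the $l$th coordinate vector.

\begin{algorithm}[t]
\caption{Payoff-based learning with a $k$-point design (player $i$)}\label{alg}
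\begin{algorithmic}
\Require Design $X$, state $\mu^i(1)\in A_i$, sequences $\gamma_t=1/(\nu t)$ and $\sigma_t=\sigma/t^2$ with $\sigma\in(0,1]$.
\For{$t=1,2,\dots$}
\State Read the blocks $U_i,W_i$ of a fresh common draw of the design.
\State Privately draw a uniformly distributed orthogonal $d\times d$ matrix $O_i$.
\State Play $a^i_0=(1-\sigma_t)\mu^i(t)$ and $a_l^i=a_0^i+\sigma_tO_iU_ie_l$ for $l=1,\dots,k-1$.
\State Form $y_i\in\R^{k-1}$ with entries $y_{i,l}=\big(F_i(a_l,\omega_t)-F_i(a_0,\omega_t)\big)/\sigma_t$.
\State Set $m^i(t)=O_iW_iy_i$ and $\mu^i(t+1)=\Proj_{A_i}[\mu^i(t)-\gamma_tm^i(t)]$.
\EndFor
\end{algorithmic}
\end{algorithm}

The matrix with blocks $O_iX_{ij}O_j^\top$ has rank at most $k-1$, and its mean is the identity. This makes the estimate $m(t)$ nearly unbiased. Let $\mathcal F_t$ be the history before round $t$.

\begin{lem}\label{lem:est}
Under Assumptions~\ref{as:sets} and~\ref{as:smooth}, all actions played in round $t$ lie in $A$ and are within $\sigma_tD$ of $\mu(t)$. Moreover, $m(t)=\bar m(t)+b(t)$, where $\|b(t)\|\le c_1\sigma_t$ for a constant $c_1$ depending only on $L,D$ and the factored design, and
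\[
\E\{\bar m(t)\mid\mathcal F_t\}=M(\mu(t)),\qquad
\E\{\|\bar m(t)\|^2\mid\mathcal F_t\}=\frac1d\sum_{i,j}\E\|X_{ij}\|_F^2\;\E\{\|\nabla_jF_i(\mu(t),\omega_t)\|^2\mid\mathcal F_t\}.
\]
\end{lem}
The proof is given in Appendix~\ref{app:est}.

\begin{rem}\label{rem:basic}
\emph{Simultaneous exploration} is the two-point design with $X_{ij}=d\,e_1e_1^\top$ for all $i,j$. It is the estimator of \cite{TK22} with each player's Gaussian direction replaced by one of fixed length. \emph{Taking turns} is the design $X=Nd\,ee^\top$, where $e$ is a random coordinate vector of $\R^{Nd}$. These two designs and the inequality $(\tr B)^2\le\operatorname{rank}(B)\|B\|_F^2$ give
\begin{equation}\label{eq:basic}
\frac{d\,\tr K}{\min\{k-1,d\}}\le V_k(K)\le V_2(K)\le d\,\min\{\one^\top K\one,\;N\tr K\}.
\end{equation}
For $k>Nd$, the design $X=I$ corresponds to stochastic gradient play and gives $V_k=\tr K$. If all $K_{ij}=1$, then $V_k=N^2d/\min\{k-1,Nd\}$. Indeed, the same inequality applied to $X$ is a lower bound, and a scaled projection onto $\min\{k-1,Nd\}$ random coordinates attains it.
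\end{rem}

\section{Convergence Analysis}\label{sec:rate}

\subsection{The Exact Rate ($k\ge2$)}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:sets}--\ref{as:K} hold and let all players follow Algorithm~\ref{alg} with a design $X$. Then the states and the played actions converge to $a^*$ almost surely, and
\[
\E\|\mu(T+1)-a^*\|^2\le\frac{v(X)}{\nu^2T}+\frac{C}{T^{3/2}},\qquad T\ge2,
\]
where $C$ depends only on $A,L,\nu,K$ and the factored design. Suppose in addition that the bounds of Assumption~\ref{as:K} hold at every point of $A$. Then for each $\varepsilon>0$ and all sufficiently small $\sigma$, the error is at most $(v(X)+\varepsilon)/(\nu^2T)$ for every $T\ge2$.
\end{theorem}

\begin{proof}
Let $\Delta_t=\E\|\mu(t)-a^*\|^2$. Assumptions~\ref{as:smooth} and~\ref{as:K} give
\[
\big(\E\|\nabla_jF_i(\mu(t),\omega_t)\|^2\big)^{1/2}\le\sqrt{K_{ij}}+L\sqrt{\Delta_t}.
\]
By Lemma~\ref{lem:est} and Minkowski's inequality,
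\[
\big(\E\|m(t)\|^2\big)^{1/2}\le\sqrt{v(X)}+c_2\sqrt{\Delta_t}+c_1\sigma_t,\qquad c_2=L\big(\E\|X\|_F^2/d\big)^{1/2}.
\]
Since the projection is nonexpansive,
\begin{equation}\label{eq:step}
\|\mu(t+1)-a^*\|^2\le\|\mu(t)-a^*\|^2-2\gamma_t\langle m(t),\mu(t)-a^*\rangle+\gamma_t^2\|m(t)\|^2.
\end{equation}
Taking expectations and using \eqref{eq:VS}, we get
\[
\Delta_{t+1}\le\Big(1-\frac2t\Big)\Delta_t+\frac{\beta_t}{\nu^2t^2},\qquad
\beta_t=\big(\sqrt{v(X)}+c_2\sqrt{\Delta_t}+c_1\sigma_t\big)^2+2\nu c_1Dt\sigma_t.
\]
Multiplying by $t(t-1)$ and summing over $t=2,\dots,T$ yields
\begin{equation}\label{eq:avg}
\nu^2T\Delta_{T+1}\le\frac1{T-1}\sum_{t=2}^T\beta_t.
\end{equation}
As $\Delta_t\le D^2$, the sequence $\beta_t$ is bounded, so $\Delta_t=O(1/t)$. Hence $\beta_t=v(X)+O(t^{-1/2})$, and \eqref{eq:avg} gives the first bound. Under the additional hypothesis we may replace $c_2$ by zero. Then $\beta_t\le v(X)+\varepsilon$ for all $t$ once $\sigma$ is small.

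Finally, conditioning \eqref{eq:step} on $\mathcal F_t$ shows that $\|\mu(t)-a^*\|^2+C'\sum_{n\ge t}n^{-2}$ is a nonnegative supermartingale for some $C'$. It converges almost surely, and its limit is zero because its mean tends to zero. The claim for the played actions follows from Lemma~\ref{lem:est}.
\end{proof}

For the converse we measure what a given set of perturbations reveals to each player. For $U\in\R^{Nd\times(k-1)}$ put
\begin{equation}\label{eq:s}
C_i=\sum_{j=1}^NK_{ij}U_j^\top U_j,\qquad s_i(U)=\tr\big(U_iC_i^+U_i^\top\big),
\end{equation}
where $C_i^+$ is the pseudo-inverse. Let $\mathcal S_k\subset\R^N$ be the convex hull of all the vectors $s(U)$.

\begin{prop}\label{prop:dual}
We have $V_k(K)=\inf_{s\in\mathcal S_k}\sum_i d/s_i$. Moreover:
\begin{enumerate}
\item[(a)] the set $\mathcal S_k$ is bounded and contains $\one/\tr K$;
\item[(b)] the ratio $V_k(K)/d$ is nonincreasing in $d$ and is constant for $d\ge k-1$;
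\item[(c)] if $K$ is block diagonal, then $V_k(K)$ is the sum of the values of its blocks.
\end{enumerate}
\end{prop}
The proof is given in Appendix~\ref{app:dual}.

Next, consider the following linear experiment with a parameter $\theta\in\R^{Nd}$. Each round draws independent standard Gaussian vectors $\xi_{ij}\in\R^d$ and defines $g_1,\dots,g_N\in\R^{Nd}$ by
\begin{equation}\label{eq:g}
\langle g_i,u\rangle=-\langle\theta^i,u^i\rangle+\sum_{j}\sqrt{K_{ij}/d}\,\langle\xi_{ij},u^j\rangle.
\end{equation}
In each round the planner adaptively chooses $k-1$ vectors $u_l\in\R^{Nd}$ and observes $\langle g_i,u_l\rangle$ for all $i$.

\begin{prop}\label{prop:bayes}
Let $\theta$ be Gaussian with mean zero and covariance $T^{-1/2}I$. Every estimator $\hat\theta$ based on $T$ rounds of the linear experiment satisfies
\[
\E\|\hat\theta-\theta\|^2\ge\frac{V_k(K)}{T+\sqrt T\,\tr K}.
\]
\end{prop}
The proof is given in Appendix~\ref{app:bayes}. We can now identify the minimax rate.

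\begin{theorem}\label{th:exact}
For all $N,d\ge1$ and $k\ge2$, every externality matrix $K$, all $L\ge\nu>0$ and all action sets satisfying Assumption~\ref{as:sets},
\[
\lim_{T\to\infty}T\,\mathcal R_T(k)=\frac{V_k(K)}{\nu^2}.
\]
\end{theorem}

\begin{proof}
A planner can run Algorithm~\ref{alg} with any design. Thus Theorem~\ref{th:upper} gives $\limsup T\mathcal R_T(k)\le V_k(K)/\nu^2$.

For the lower bound, fix $T$ and a planner. For $\tau>0$ let
\[
F_i(a,\omega)=\frac\nu2\|a^i\|^2+\langle g_i,a\rangle+\tau\eta_i,
\]
with $g_i$ as in \eqref{eq:g} and an independent standard Gaussian vector $\eta\in\R^N$. The gradients are $\nu$-Lipschitz, and $M(a)=\nu a-\theta$. If $\theta/\nu\in A$, then $a^*=\theta/\nu$ and $\nabla_jF_i(a^*,\omega)=\sqrt{K_{ij}/d}\,\xi_{ij}$. In that case the game satisfies Assumptions~\ref{as:sets}--\ref{as:K}. Draw $\theta$ as in Proposition~\ref{prop:bayes}. The worst-case risk of the planner is at least
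\begin{equation}\label{eq:trunc}
\E\big[\|\hat a-\theta/\nu\|^2\,1_{\{\theta/\nu\in A\}}\big].
\end{equation}

The observations of one round are equivalent to $Z=(\langle g_i,a_0\rangle)_i+\tau\eta$, followed by the differences $\langle g_i,a_l-a_0\rangle$. Modify the experiment by replacing $Z$ with $\tau\eta$ and keeping the differences. Given $\theta$, the past, $a_0$ and the $g_i$, the two laws of $Z$ are within total variation distance $\|(\langle g_i,a_0\rangle)_i\|/\tau$. Since $\|a_0\|\le D$, the two experiments can be coupled to agree in all $T$ rounds except with probability $O(T/\tau)$. The integrand in \eqref{eq:trunc} is at most $D^2$, so the modification changes \eqref{eq:trunc} by $O(T/\tau)$.

In the modified experiment, $Z$ is only a source of internal randomness. Proposition~\ref{prop:bayes} therefore applies with $u_l=a_l-a_0$ and $\hat\theta=\nu\hat a$. The part of $\E\|\hat a-\theta/\nu\|^2$ that is omitted from \eqref{eq:trunc} is at most
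\[
\E\big[(D+\|\theta\|/\nu)^2\,1_{\{\|\theta\|>\nu r\}}\big]=o(1/T)
\]
by the Gaussian tail bound. This quantity depends neither on the planner nor on $\tau$. Letting $\tau\to\infty$, we obtain
\[
\mathcal R_T(k)\ge\frac{V_k(K)}{\nu^2(T+\sqrt T\,\tr K)}-o(1/T).\qedhere
\]
\end{proof}

\subsection{Two-point Estimations ($k=2$)}

By Theorem~\ref{th:exact}, it remains to understand $V_k$. The following bound will also be used in the next subsection. Let $\tilde K_{ij}=\sqrt{K_{ij}K_{ji}}$. Let $\mathcal X$ be the set of finitely valued random vectors $x\in[0,\infty)^N$ with $\E x=\one$.

\begin{prop}\label{prop:sym}
With $p$ ranging over the probability vectors in $\R^N$,
\[
V_2(K)\ge d\inf_{x\in\mathcal X}\E\,x^\top\tilde Kx\ge dN^2\min_p p^\top\tilde Kp.
\]
In particular, suppose that $K$ has unit diagonal and that $K_{ij}K_{ji}\ge1$ on the edges of a graph $G$ with independence number $\alpha(G)$. Then $V_2(K)\ge dN^2/\alpha(G)$.
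\end{prop}
The proof is given in Appendix~\ref{app:sym}.

The \emph{externality digraph} has an arc $j\to i$ whenever $j\ne i$ and $K_{ij}>0$. A set of players is \emph{acyclic} if it contains no directed cycle. Two opposite arcs count as a cycle.

\begin{theorem}\label{th:two}
\begin{enumerate}
\item[(i)] Suppose that $K_{ij}\ge K_{ii}$ for every arc $j\to i$. Then
\[
V_2(K)=d\,\min_S\sum_{i=1}^N\frac{K_{ii}}{\Pr\{i\in S\}},
\]
where the minimum is over random acyclic sets $S$.
\item[(ii)] Suppose that $K$ is symmetric. Then $V_2(K)=d\inf_{x\in\mathcal X}\E\,x^\top Kx$. Simultaneous exploration attains $V_2(K)$ if and only if $K$ is positive semidefinite.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $k=2$, formula \eqref{eq:s} reads $s_i=p_i/\sum_jK_{ij}p_j$, where $p_j=\|U_j\|^2$ and $0/0=0$. We use the random ordering argument behind the Caro--Wei bound \cite{AS}. Give the players independent exponential clocks with rates $p_j$. Let $S$ be the set of players whose clock rings at a finite time and before the clocks of all their in-neighbors. The ringing time decreases along every arc inside $S$, so $S$ is acyclic. Also,
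\[
\Pr\{i\in S\}=\frac{p_i}{p_i+\sum_{j\to i}p_j}\ge K_{ii}s_i.
\]
Mixing such random sets gives the same inequality for every $s\in\mathcal S_2$. The lower bound now follows from Proposition~\ref{prop:dual}.

Conversely, let $S$ be a fixed acyclic set. Number its members so that $n(j)>n(i)$ for every arc $j\to i$ inside $S$. Put $p_j=\varepsilon^{n(j)}$ on $S$ and $p_j=0$ elsewhere. As $\varepsilon\to0$, the vector $(K_{ii}s_i)_i$ tends to the indicator of $S$. Taking mixtures and applying Proposition~\ref{prop:dual} proves the upper bound.

(ii) By Proposition~\ref{prop:dual}(b) we may take $d=1$. Each $x\in\mathcal X$ gives the design $X_{ij}=\sqrt{x_ix_j}$, whose value is $\E\,x^\top Kx$. Together with Proposition~\ref{prop:sym}, this proves the formula. Next,
\[
\E\,x^\top Kx=\one^\top K\one+\E(x-\one)^\top K(x-\one).
\]
The first term is the value of simultaneous exploration. The second is nonnegative if $K$ is positive semidefinite. If $z^\top Kz<0$ for some $z$, it is negative for $x=\one\pm\varepsilon z$ with a random sign and small $\varepsilon>0$.
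\end{proof}

\begin{rem}
Let $K$ have entries in $\{0,1\}$, and let $\alpha$ be the size of a largest acyclic set. The Cauchy--Schwarz inequality in (i) gives $V_2\ge dN^2/\alpha$. For a vertex-transitive digraph, a random automorphic image of a largest acyclic set gives equality. The loss relative to gradient feedback is then exactly $d$ times the fractional dichromatic number $N/\alpha$. In a hierarchy, where $K_{ij}=1$ exactly when $j\ge i$, we get $V_2=dN$. Both designs of Remark~\ref{rem:basic} have value of order $dN^2$ in this example.
\end{rem}

\subsection{Three-point and Four-point Estimations ($k\ge3$)}

Fix $d$, and define the largest gain of $k$ evaluations over two by
\[
\mathcal G_k(N)=\sup_K\frac{V_2(K)}{V_k(K)},
\]
where $K$ ranges over $N\times N$ externality matrices. Remark~\ref{rem:basic} gives $\mathcal G_k(1)=\min\{k-1,d\}$ and $\mathcal G_k(N)\le N\min\{k-1,d\}$.

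We need three auxiliary statements. The first says that a generic matrix of rank two dominates matrices of rank one on a few principal blocks that cover its diagonal.

\begin{prop}\label{prop:ranktwo}
Let $w_1,x_1,\dots,w_n,x_n$ be distinct real numbers. Then $[n]$ can be partitioned into at most $12\log_2(2n)$ classes with the following property. For each class $S$ there is a matrix $(Y_{ij})_{i,j\in S}$ of rank one such that $Y_{ii}=x_i-w_i$ and $|Y_{ij}|\le4|x_j-w_i|$ for all $i,j\in S$.
\end{prop}
The proof is given in Appendix~\ref{app:ranktwo}.

For binary strings $z,z'$ of length $n$, let $\kappa(z,z')$ be the first position at which they differ, with $\kappa(z,z)=\infty$. Define a graph $G_n$ whose vertices are the $n2^n$ ordered pairs $i=(w_i,x_i)$ of strings that differ in exactly one position. Two vertices $i,j$ are adjacent if
\begin{equation}\label{eq:edge}
\kappa(x_j,w_i)+\kappa(x_i,w_j)>\kappa(x_i,w_i)+\kappa(x_j,w_j).
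\end{equation}

\begin{prop}\label{prop:tree}
We have $\alpha(G_n)\le2^n$.
\end{prop}
The proof is given in Appendix~\ref{app:tree}.

Finally, regard $z=(x,y,\lambda)\in[0,1]^3$ as the point $(x,y)$ together with the line of slope $\lambda$ through it. The height of the point of $z'$ above the line of $z$ is
\[
\Psi(z,z')=y'-y-\lambda(x'-x).
\]

\begin{prop}\label{prop:inc}
Let $Z,Z'$ be independent, with a common bounded density $f$ on $[0,1]^3$ such that $\int f^2\le R$. Then $\Psi(Z,Z')$ has a density $\rho$ satisfying
\[
\rho(u)\ge\frac1{2R}-R\sqrt{4\pi|u|},\qquad u\in\R.
\]
\end{prop}
The proof is given in Appendix~\ref{app:inc}.

\begin{theorem}\label{th:gain}
The following statements hold for every $d\ge1$.
\begin{enumerate}
\item[(i)] For all $N$, \ $\lfloor\frac12\log_2N\rfloor\le\mathcal G_3(N)\le192\log_2(4N)$.
\item[(ii)] For all $N$, \ $\mathcal G_4(N)\ge cN^{1/30}$, where $c>0$ is an absolute constant.
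\item[(iii)] For each $\varepsilon>0$ and infinitely many $N$, there are a symmetric externality matrix $K$ with entries in $\{0,1\}$ and a number $k\le N^\varepsilon$ such that $V_2(K)\ge dN^{2-\varepsilon}$ and $V_k(K)\le dN$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:dual}(b), $V_2/d$ does not depend on $d$ and $V_k/d$ is nonincreasing in $d$. It is therefore enough to construct the examples for $d=1$. By Proposition~\ref{prop:dual}(c), adding an isolated player with small $K_{ii}$ changes $V_2/V_k$ arbitrarily little. Hence $\mathcal G_k(N)$ is nondecreasing in $N$.

\medskip\noindent\emph{Upper bound in (i).}
By Proposition~\ref{prop:dual}(b) we may assume $d\le2$. Let $X$ be a three-point design, and index its scalar entries by $u,u'\in[Nd]$. Matrices with entries
\[
\phi_u\,(x_{u'}-w_u)\,\psi_{u'},
\]
where all the numbers $w_u,x_u$ are distinct, are dense among the matrices of rank at most two. Perturb each value of $X$ to this form, and rescale the block rows to restore $\E\tr X_{ii}=d$. This preserves the form and changes $v(X)$ arbitrarily little.

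Given a value of $X$, apply Proposition~\ref{prop:ranktwo} and let $q\le12\log_2(4N)$ be the number of classes. Choose a class $S$ uniformly at random. Let $X'$ have entries $q\,\phi_uY_{uu'}\psi_{u'}$ on $S\times S$ and zero elsewhere. Then $X'$ has rank at most one. Conditionally on $X$, the mean of its diagonal is the diagonal of $X$. The mean square of each of its entries is at most $16q$ times the square of the corresponding entry of $X$. Thus $X'$ is a two-point design with $v(X')\le192\log_2(4N)\,v(X)$.

\medskip\noindent\emph{Lower bound in (i).}
Let the players be the $N=n2^n$ vertices of $G_n$. Identify a string $z$ with the number $\sum_lz_l\varepsilon^l$. As $\varepsilon\to0$, distinct strings satisfy $|z-z'|=\varepsilon^{\kappa(z,z')}(1+O(\varepsilon))$. The matrix
\[
X_{ij}=\frac{x_j-w_i}{x_i-w_i}
\]
has unit diagonal and rank at most two. By \eqref{eq:edge}, $|X_{ij}X_{ji}|=O(\varepsilon)$ on every edge. Since $\inf_{\zeta>0}(\zeta X_{ij}^2+\zeta^{-1}X_{ji}^2)=2|X_{ij}X_{ji}|$, we can choose weights on each edge with $K_{ij}K_{ji}=1$ and $K_{ij}X_{ij}^2+K_{ji}X_{ji}^2=O(\varepsilon)$. Set $K_{ii}=1$ and let all other entries be zero. For small $\varepsilon$, the bound $V_3(K)\le v(X)$ is arbitrarily close to $N$. On the other hand, Propositions~\ref{prop:sym} and~\ref{prop:tree} give $V_2(K)\ge N^2/2^n=nN$. Thus $\mathcal G_3(n2^n)\ge n$, and the claim follows from $n2^n\le4^n$.

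\medskip\noindent\emph{Part (ii).}
For an integer $R\ge1$, set
\[
\delta=\frac1{512R^4},\qquad n=\frac{2R^2}{\delta^2}=2^{19}R^{10},\qquad h=\frac1n.
\]
Divide $[0,1]^3$ into $N=n^3$ cubes of side $h$, with centers $z_1,\dots,z_N$. The matrix
\[
X_{ij}=1-\Psi(z_i,z_j)/\delta
\]
has unit diagonal. Each row is a linear combination of the vectors $\one$, $(x_j)_j$ and $(y_j)_j$, so $X$ is a four-point design. Let
\[
\mathcal E=\{(i,j):|\Psi(z_i,z_j)-\delta|\le4h\},\qquad K=I+\delta^2(B+h^2B^\top),
\]
where $B$ is the indicator matrix of $\mathcal E$. Since $4h<\delta$, the matrix $K$ has unit diagonal.

For fixed $i$, $x_j$ and $\lambda_j$, at most nine values of $y_j$ give a pair in $\mathcal E$. Hence $|\mathcal E|\le9Nn^2$. For $(i,j)\in\mathcal E$ we have $|X_{ij}|\le4h/\delta$, and $|X_{ji}|\le3/\delta$ because $|\Psi|\le2$. Therefore
\begin{equation}\label{eq:V4}
V_4(K)\le v(X)\le N+9Nn^2(16h^2+9h^2)=226N.
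\end{equation}

We claim that $Np^\top\tilde Kp\ge R$ for every probability vector $p$. Let $f$ be the density that equals $Np_i$ on the $i$th cube, so that $\int f^2=N\sum_ip_i^2$. If $\int f^2\ge R$, the diagonal of $\tilde K$ already gives the claim. Otherwise, Proposition~\ref{prop:inc} gives $\rho(u)\ge1/(4R)$ for $|u|\le2\delta$, and so
\[
\Pr\{|\Psi(Z,Z')-\delta|\le h\}\ge\frac h{2R}.
\]
Moving $Z$ and $Z'$ to the centers of their cubes changes $\Psi$ by at most $5h/2$. Hence $\sum_{(i,j)\in\mathcal E}p_ip_j\ge h/(2R)$. Since $\tilde K_{ij}\ge\delta^2h$ on $\mathcal E$,
\[
Np^\top\tilde Kp\ge\frac{n^3\delta^2h^2}{2R}=R.
\]
This proves the claim, and Proposition~\ref{prop:sym} gives $V_2(K)\ge NR$. With \eqref{eq:V4} we obtain $\mathcal G_4(2^{57}R^{30})\ge R/226$. Part (ii) follows because $\mathcal G_4$ is nondecreasing and at least one.

\medskip\noindent\emph{Part (iii).}
Fix a prime $q$ with $1/(q+1)<\varepsilon$. The players are the $N=\binom n{q^2-1}$ subsets of $[n]$ of size $q^2-1$. Distinct sets $S,S'$ are adjacent if $|S\cap S'|\equiv-1\pmod q$. Let $K$ be the identity plus the adjacency matrix, and put $Q=\sum_{l<q}\binom nl$.

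The Frankl--Wilson theorem \cite{FW} states that a family of subsets of $[n]$ of a common size has at most $Q$ members if no two distinct members have intersection size congruent to that common size modulo $q$. So the independence number is at most $Q$, and $V_2(K)\ge N^2/Q$. On the other hand, the matrix
\[
X_{SS'}=\prod_{l=1}^{q-1}\frac{|S\cap S'|+1-lq}{q^2-lq}
\]
has unit diagonal and vanishes on all edges. Each row is a polynomial of degree less than $q$ in the indicator vector of $S'$, so the rank is at most $Q$. Hence $V_{Q+1}(K)\le N$. It remains to note that $Q=O(N^{1/(q+1)})$ as $n\to\infty$.
\end{proof}

\subsection{Discussion}

Theorem~\ref{th:exact} confirms, in the stochastic model, that the order $1/T$ obtained in \cite{TK22} is optimal. It also shows that the constant cannot be read from the pseudo-gradient. Adding a random function of $a^{-i}$ to player $i$'s cost leaves her gradient feedback and the equilibrium unchanged. Yet allowing such terms can raise the two-point minimax constant from $dN$ to $dN^2$.

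A round of $k$-point feedback costs $k$ evaluations, so Theorem~\ref{th:gain} also compares total numbers of evaluations. For one player, grouping them into larger rounds saves at most a factor of two. In games, grouping them in fours rather than in pairs can save a power of $N$. The designs in all three examples are deterministic and need no shared seed. In the example of part (iii) with $d=1$, the players learn at exactly the rate of stochastic gradient play.

No easily computed formula for $V_2$ should be expected in general. If $K$ is the identity plus the adjacency matrix of a graph with chromatic number $\chi$, Theorem~\ref{th:two} gives $dN^2/\alpha\le V_2\le dN\chi$. Unless $\mathrm{NP}\subseteq\mathrm{ZPP}$, graphs with $\chi\le N^\varepsilon$ cannot be distinguished in polynomial time from graphs with $\alpha\le N^\varepsilon$ \cite{FK}. Under this hypothesis, $V_2$ cannot be approximated within a factor $N^{1-3\varepsilon}$ in polynomial time.

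The results have three limitations. The optimal design depends on $K$, which has to be known in advance. The lower bound concerns random costs and makes no claim for deterministic ones. Finally, as in the two-point analysis of \cite{TK22}, the perturbations are very small, so the cost differences within a round must be free of additional measurement noise.

\section{Conclusion}\label{sec:conclusion}

We found the exact asymptotic minimax error of $k$-point payoff-based learning in smooth strongly monotone games, for any number of players, any dimension and any externality matrix. Compared with two evaluations, a third gains at most a logarithmic factor in the number of players, and this is tight. A fourth can gain a polynomial factor.

We have not optimized the exponent $1/30$, and the growth of $\mathcal G_k(N)$ for fixed $k\ge4$ is open. It is also open how close to $V_k$ the players can come when they do not know $K$ and cannot communicate.

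\begin{thebibliography}{99}\small

\bibitem{ADX} A.~Agarwal, O.~Dekel, and L.~Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In \emph{COLT}, 2010.

\bibitem{Alon} N.~Alon. The Shannon capacity of a union. \emph{Combinatorica}, 18, 1998.

\bibitem{AS} N.~Alon and J.~Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.

\bibitem{BLZZ} W.~Ba, T.~Lin, J.~Zhang, and Z.~Zhou. Doubly optimal no-regret online learning in strongly monotone games with bandit feedback. arXiv:2112.02856.

\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S.~Jayram, and T.~Kol. Index coding with side information. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem{BLM} M.~Bravo, D.~Leslie, and P.~Mertikopoulos. Bandit learning in concave $N$-person games. In \emph{NeurIPS}, 2018.

\bibitem{CPZ} A.~Cohen, C.~Pohoata, and D.~Zakharov. Lower bounds for incidences. \emph{Invent. Math.}, 2025.

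\bibitem{DFR} D.~Drusvyatskiy, M.~Fazel, and L.~J.~Ratliff. Improved rates for derivative free gradient play in strongly monotone games. arXiv:2111.09456.

\bibitem{DJWW} J.~C.~Duchi, M.~I.~Jordan, M.~J.~Wainwright, and A.~Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. \emph{IEEE Trans. Inform. Theory}, 61, 2015.

\bibitem{FP} F.~Facchinei and J.-S.~Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{FK} U.~Feige and J.~Kilian. Zero knowledge and the chromatic number. \emph{J. Comput. System Sci.}, 57, 1998.

\bibitem{FW} P.~Frankl and R.~M.~Wilson. Intersection theorems with geometric consequences. \emph{Combinatorica}, 1, 1981.

\bibitem{Haemers} W.~Haemers. On some problems of Lov\'asz concerning the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory}, 25, 1979.

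\bibitem{Jafar} S.~A.~Jafar. Topological interference management through index coding. \emph{IEEE Trans. Inform. Theory}, 60, 2014.

\bibitem{LS} E.~Lubetzky and U.~Stav. Nonlinear index coding outperforming the linear optimum. \emph{IEEE Trans. Inform. Theory}, 55, 2009.

\bibitem{MBZS} A.~Medvedovsky, V.~Bafna, U.~Zwick, and R.~Sharan. An algorithm for orienting graphs based on cause-effect pairs and its applications to orienting protein networks. In \emph{WABI}, 2008.

\bibitem{MS} T.~S.~Motzkin and E.~G.~Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17, 1965.

\bibitem{RSS} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. In \emph{ICML}, 2012.

\bibitem{Shamir} O.~Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{J. Mach. Learn. Res.}, 18, 2017.

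\bibitem{TK22} T.~Tatarenko and M.~Kamgarpour. On the rate of convergence of payoff-based algorithms to Nash equilibrium in strongly monotone games. arXiv preprint, February 2022.

\bibitem{TK23} T.~Tatarenko and M.~Kamgarpour. Convergence rate of learning a strongly variationally stable equilibrium. arXiv:2304.02355.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

Let $u_0=0$ and $u_l=(O_jU_je_l)_{j=1}^N$. These points lie in $A$, and $a_l=(1-\sigma_t)\mu(t)+\sigma_tu_l$. Hence the whole segment from $a_0$ to $a_l$ lies in $A$ and is within $\sigma_tD$ of $\mu(t)$. Since $\|u_l\|\le D$, the mean value theorem gives
\[
|y_{i,l}-\langle\nabla F_i(\mu(t),\omega_t),u_l\rangle|\le LD^2\sigma_t.
\]
Write $g_{ij}=\nabla_jF_i(\mu(t),\omega_t)$ and define
\[
\bar m^i(t)=O_iW_i\sum_jU_j^\top O_j^\top g_{ij}=O_i\sum_jX_{ij}O_j^\top g_{ij}.
\]
Then $\|m(t)-\bar m(t)\|\le c_1\sigma_t$ with $c_1=\sqrt k\,LD^2\max\|W\|_F$, where the maximum is over the values of the design.

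A uniformly distributed orthogonal matrix satisfies $\E O=0$ and $\E\,OBO^\top=(\tr B/d)I$. Condition on $\mathcal F_t$, $\omega_t$ and $X$. Then the mean of $\bar m^i(t)$ is $(\tr X_{ii}/d)g_{ii}$. Moreover, $\|\bar m^i(t)\|=\|\sum_jX_{ij}O_j^\top g_{ij}\|$. The terms of this sum are independent and centered, with mean squares $\|X_{ij}\|_F^2\|g_{ij}\|^2/d$. Averaging over the independent variables $X$ and $\omega_t$ gives both identities. Here Assumption~\ref{as:smooth} and dominated convergence justify $\E\nabla_iF_i(a,\omega)=\nabla_iJ_i(a)$. \qed

\section{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

For a design $X=WU^\top$ we have $X_{ij}=W_iU_j^\top$, and therefore
\[
v(X)=\frac1d\sum_i\E\tr(W_iC_iW_i^\top).
\]
Since $C_i\succeq K_{ii}U_i^\top U_i$, the rows of $U_i$ lie in the range of $C_i$. Thus $\tr X_{ii}$ is the Frobenius inner product of $W_iC_i^{1/2}$ and $U_i(C_i^+)^{1/2}$. By the Cauchy--Schwarz inequality,
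\[
d^2=(\E\tr X_{ii})^2\le\E\tr(W_iC_iW_i^\top)\;\E s_i(U).
\]
Hence $v(X)\ge\sum_id/\E s_i(U)$. Conversely, let $s\in\mathcal S_k$ have positive entries, and write $s=\E s(U)$ with a finitely valued $U$. The choice $W_i=(d/s_i)U_iC_i^+$ defines a design of value $\sum_id/s_i$. This proves the formula.

(a) The inequality $C_i\succeq K_{ii}U_i^\top U_i$ gives $0\le s_i(U)\le(k-1)/K_{ii}$. If $U$ has a single nonzero entry, located in block $i$, then $s(U)=e_i/K_{ii}$. Mixing these vectors with weights $K_{ii}/\tr K$ gives $\one/\tr K$.

(b) The vector $s(U)$ depends only on the matrices $U_j^\top U_j$. They range over the positive semidefinite matrices of order $k-1$ and rank at most $d$. So $\mathcal S_k$ grows with $d$ and is constant for $d\ge k-1$.

(c) In this case $\mathcal S_k$ is the Cartesian product of the corresponding sets for the blocks. \qed

\section{Proof of Proposition~\ref{prop:bayes}}\label{app:bayes}

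Let $H_i$ be the block diagonal matrix with blocks $\sqrt{K_{ij}/d}\,I_d$, $j\in[N]$. Let $\vartheta_i\in\R^{Nd}$ have $i$th block $-\sqrt{d/K_{ii}}\,\theta^i$ and all other blocks zero. With $\xi_i=(\xi_{ij})_j$, formula \eqref{eq:g} becomes
\[
\langle g_i,u\rangle=\langle\xi_i+\vartheta_i,H_iu\rangle.
\]
Within a round, apply the Gram--Schmidt process to $H_iu_1,\dots,H_iu_{k-1}$. Call the resulting vectors $f_{i,l}$, with $f_{i,l}=0$ when $H_iu_l$ lies in the span of its predecessors. Given the earlier observations, the $l$th observation of player $i$ is equivalent to $\langle\xi_i+\vartheta_i,f_{i,l}\rangle$.

Each $f_{i,l}$ is determined by the earlier observations and the planner's internal randomness. It is orthogonal to all directions in which $\xi_i$ has already been observed. Hence, given $\theta$ and the past, the new observations with $f_{i,l}\neq0$ are independent Gaussian variables with means $\langle\vartheta_i,f_{i,l}\rangle$ and variance one. The experiment is thus a linear regression with adaptively chosen regressors. The posterior of $\theta$ is Gaussian, its blocks $\theta^i$ are independent, and their precision matrices are
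\[
P_i=\sqrt T\,I_d+\frac d{K_{ii}}\sum_{t=1}^T\big(\Pi_i(t)\big)_{ii}.
\]
Here $\Pi_i(t)=\sum_lf_{i,l}f_{i,l}^\top$ is the orthogonal projection onto the range of $H_iU(t)$, and $U(t)$ has the queries of round $t$ as its columns.

Since $U^\top H_i^2U=C_i/d$, this projection equals $d\,H_iUC_i^+U^\top H_i$. Its $i$th diagonal block has trace $K_{ii}s_i(U)$. Therefore
\[
\E\tr P_i=d\,(\sqrt T+T\bar s_i),\qquad\bar s=\frac1T\sum_{t=1}^T\E\,s(U(t)).
\]
The mean of a bounded random vector in a finite-dimensional convex set belongs to that set, so $\bar s\in\mathcal S_k$. The inequality $\tr P_i^{-1}\ge d^2/\tr P_i$ and Jensen's inequality give
\[
\E\|\hat\theta-\theta\|^2\ge\sum_i\E\tr P_i^{-1}\ge\sum_i\frac d{\sqrt T+T\bar s_i}.
\]
The vector $(\sqrt T\,\one+T\bar s)/(\sqrt T\tr K+T)$ is a convex combination of $\one/\tr K$ and $\bar s$, so it lies in $\mathcal S_k$. Proposition~\ref{prop:dual} completes the proof. \qed

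\section{Proof of Proposition~\ref{prop:sym}}\label{app:sym}

By Proposition~\ref{prop:dual}(b) we may take $d=1$. A matrix of rank at most one satisfies $X_{ij}X_{ji}=X_{ii}X_{jj}$. Hence
\[
K_{ij}X_{ij}^2+K_{ji}X_{ji}^2\ge2\tilde K_{ij}|X_{ii}||X_{jj}|.
\]
Let $x_i=|X_{ii}|/\E|X_{ii}|$. Then $x\in\mathcal X$ and $x_i\le|X_{ii}|$, so $v(X)\ge\E\,x^\top\tilde Kx$. For every $x\in\mathcal X$,
\[
\E\,x^\top\tilde Kx\ge\E(\one^\top x)^2\min_pp^\top\tilde Kp\ge N^2\min_pp^\top\tilde Kp.
\]
For the last claim, let $B$ be the adjacency matrix of $G$. Then $\tilde K\ge I+B$ entrywise, and the Motzkin--Straus theorem \cite{MS} states that $\min_pp^\top(I+B)p=1/\alpha(G)$. \qed

\section{Proof of Proposition~\ref{prop:ranktwo}}\label{app:ranktwo}

Associate with $i$ the closed interval with endpoints $w_i$ and $x_i$.

\medskip\noindent\emph{Step 1: groups.}
Choose a point that is not an endpoint and has half of the endpoints on each side. The intervals containing it form a \emph{group} of level one, with this point as its \emph{center}. At most half of the intervals lie entirely on each side of the center. Repeat the construction on both sides to obtain the groups of the next level. There are at most $\log_2(2n)$ levels, and different groups of one level have disjoint convex hulls.

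Split each level into four parts, according to whether $w_i<x_i$ and whether $x_i$ is at least as far as $w_i$ from the center of its group. The conclusion of the proposition is preserved by reflecting the line. It is also preserved by exchanging the roles of $w$ and $x$, which replaces $Y$ by $-Y^\top$. It therefore suffices to split into three classes a part in which every member $i$ of a group $g$ with center $c_g$ satisfies
\[
w_i<c_g<x_i,\qquad c_g-w_i\le x_i-c_g.
\]
From now on, restrict the groups to this part and discard the empty ones. Let $[p_g,q_g]$ be the convex hull of group $g$, and let $\ell_g=q_g-p_g$. Note that $c_g-p_g\le q_g-c_g$.

\medskip\noindent\emph{Step 2: reduction to the hulls.}
We claim that for $j$ in group $g$ and $i$ in group $h$,
\begin{equation}\label{eq:hull}
\frac{|x_j-w_i|}{x_j-w_j}\ge\frac{|q_g-p_h|}{4\ell_g}.
\end{equation}
If $h$ lies to the right of $g$, this follows from $w_i-x_j\ge p_h-q_g$ and $x_j-w_j\le\ell_g$. Otherwise $w_i<c_h\le c_g<x_j\le q_g$, and
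\[
\frac{x_j-w_i}{x_j-w_j}\ge\frac{x_j-c_h}{2(x_j-c_g)}\ge\frac{q_g-c_h}{2(q_g-c_g)}\ge\frac{q_g-p_h}{4\ell_g}.
\]
The last step uses $c_h-p_h\le q_h-c_h\le q_g-c_h$.

\medskip\noindent\emph{Step 3: three colors.}
Place the hulls on the line one at a time, in order of nonincreasing length. Give each new hull one of three colors, different from the colors of its nearest left and right neighbors among those already placed. At every stage, neighboring hulls have different colors. Consequently, for every $\tau>0$, between any two hulls of the same color and of length at least $\tau$ there is a hull of another color and of length at least $\tau$. The three colors define the three classes.

\medskip\noindent\emph{Step 4: cycles.}
Let $g_1,\dots,g_m$ be distinct groups of one color, and put $g_{m+1}=g_1$. We claim that
\begin{equation}\label{eq:cycle}
\prod_{l=1}^m|q_{g_l}-p_{g_{l+1}}|\ge\prod_{l=1}^m\ell_{g_l}.
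\end{equation}
Consider the closed walk $p_{g_1}\to q_{g_1}\to p_{g_2}\to\dots\to q_{g_m}\to p_{g_1}$. Call its moves $q_{g_l}\to p_{g_{l+1}}$ \emph{jumps}. Fix $\tau>0$, and call a hull or a jump \emph{long} if its length is at least $\tau$.

Let $g$ be a long hull of the cycle, and let $h$ be the next long hull along the cycle, possibly $g$ itself. The portion of the walk from $q_g$ to $p_h$ has to cross a long hull that it does not traverse as one of its own moves. Indeed, if $h$ is not to the right of $g$, it crosses $h$. If $h$ is to the right of $g$, it crosses a long hull of another color, by Step 3. Since the hulls are disjoint, this crossing is made in a single jump, which is therefore long. Different $g$ give disjoint portions of the walk. So, for every $\tau$, the cycle has at least as many long jumps as long hulls. Comparing the two lists of lengths in decreasing order proves \eqref{eq:cycle}.

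\medskip\noindent\emph{Step 5: the matrix of rank one.}
Within a color, give the arc $g\to h$ the weight $\log(|q_g-p_h|/\ell_g)$. By \eqref{eq:cycle} there is no cycle of negative weight. Exponentiating the shortest path distances from a fixed group gives positive numbers $\Phi_g$ with $\Phi_h/\Phi_g\le|q_g-p_h|/\ell_g$. For $i$ in group $h$ and $j$ in group $g$, set
\[
Y_{ij}=\frac{\Phi_h}{\Phi_g}\,(x_j-w_j).
\]
This matrix has rank one and the required diagonal, and \eqref{eq:hull} gives $|Y_{ij}|\le4|x_j-w_i|$. The total number of classes is at most $4\cdot3\cdot\log_2(2n)$. \qed

\section{Proof of Proposition~\ref{prop:tree}}\label{app:tree}

Let $S$ be an independent set, and call $l_i=\kappa(x_i,w_i)$ the level of $i$. No string occurs both as $w_i$ and as $x_j$ with $i,j\in S$, because the left side of \eqref{eq:edge} would then be infinite. So the members of $S$ that contain a given string all contain it in the same role, and hence have distinct levels. For each string that occurs in $S$, mark the member of smallest level that contains it. At most $2^n$ members are marked.

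Suppose that some $i\in S$ is unmarked. Then there are $j,j'\in S$ with $w_j=w_i$, $x_{j'}=x_i$ and $l_j,l_{j'}<l_i$. They are distinct, since otherwise both would equal $i$. We have $\kappa(x_{j'},w_j)=l_i>\max\{l_j,l_{j'}\}$ and
\[
\kappa(x_j,w_{j'})\ge\min\{\kappa(x_j,w_j),\kappa(w_j,x_{j'}),\kappa(x_{j'},w_{j'})\}=\min\{l_j,l_{j'}\}.
\]
Adding these inequalities shows that $j$ and $j'$ are adjacent, a contradiction. Thus every member of $S$ is marked. \qed

\section{Proof of Proposition~\ref{prop:inc}}\label{app:inc}

Let $b=y-\lambda x$ be the intercept of the line of $z$. Under $f$, the point $(x,y)$ and the line $(\lambda,b)$ have the densities
\[
P(x,y)=\int_0^1f(x,y,\lambda)\,d\lambda,\qquad\Lambda(\lambda,b)=\int_0^1f(x,b+\lambda x,\lambda)\,dx.
\]
Both are bounded and compactly supported. The Cauchy--Schwarz inequality gives $\|P\|_2^2\le R$ and $\|\Lambda\|_2^2\le R$. Since $\Psi(z,z')=y'-b-\lambda x'$, the variable $\Psi(Z,Z')$ has the density
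\[
\rho(u)=\iiint\Lambda(\lambda,b)\,P(x,b+\lambda x+u)\,dx\,d\lambda\,db.
\]
This function is continuous, by continuity of translation in $L^2$.

\medskip\noindent\emph{The value at zero.}
We have $\rho(0)=\int H$, where $H(z)=\Lambda(\lambda,y-\lambda x)P(x,y)$. Under $f$, the means of $1/P$ and $1/\Lambda$ are the areas of $\{P>0\}\subset[0,1]^2$ and $\{\Lambda>0\}\subset[0,1]\times[-1,1]$. Hence $\E H(Z)^{-1/2}\le\sqrt2$ by the Cauchy--Schwarz inequality, and $\E H(Z)^{1/2}\ge1/\sqrt2$ by Jensen's inequality. It follows that
\begin{equation}\label{eq:zero}
\frac12\le\Big(\int f\sqrt H\Big)^2\le R\,\rho(0).
\end{equation}

\medskip\noindent\emph{H\"older continuity.}
Let $P_t(x)=\int P(x,y)e^{-2\pi\mathrm i ty}dy$ and $\Lambda_t(\lambda)=\int\Lambda(\lambda,b)e^{-2\pi\mathrm i tb}db$. The Fourier transform of $\rho$ is
\[
\hat\rho(t)=\iint P_t(x)\,\overline{\Lambda_t(\lambda)}\,e^{2\pi\mathrm i t\lambda x}\,dx\,d\lambda.
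\]
By Plancherel's theorem, the operator on $L^2(\R)$ with kernel $e^{2\pi\mathrm i t\lambda x}$ has norm $|t|^{-1/2}$. Applying the Cauchy--Schwarz inequality and Plancherel's theorem in the variable $t$, we get
\[
\int|t|^{1/2}|\hat\rho(t)|\,dt\le\int\|P_t\|_2\|\Lambda_t\|_2\,dt\le\|P\|_2\|\Lambda\|_2\le R.
\]
Since also $|\hat\rho|\le1$, the function $\hat\rho$ is integrable. Fourier inversion and the bound $|e^{\mathrm i\varphi}-1|\le\sqrt{2|\varphi|}$ give $|\rho(u)-\rho(0)|\le R\sqrt{4\pi|u|}$. Together with \eqref{eq:zero}, this proves the proposition. \qed

\end{document}
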